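\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\df}{def}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Sharp bounds for nested subset selection\\ from sparse and dense matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well $k$ unweighted columns can represent a matrix $X\in\R^{m\times n}$ that has at most $r$ nonzero entries per column, $2\le r\le\infty$. We prove that the columns can be put in a single order in which, for all $k\gg m$ at once, the submatrix $X_{\cS}$ of the first $k$ columns satisfies
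\[
X_\cS X_\cS^T\succeq\frac kn\left(1-\Big(2\sqrt{(1-1/r)(1-k/n)}+\eta\Big)\sqrt{m/k}\right)XX^T,
\]
where $\eta>0$ is arbitrary. The constant is optimal for every $r$, even if only one value of $k$ is of interest. Thus nested selection costs nothing to this order, while sparsity strictly improves on the barrier and interlacing bounds, whatever the entries and the condition number of $X$. The same method shows that the optimal size of a weighted spectral sparsifier of such matrices is $(4(1-1/r)+o(1))\,m/\varepsilon^2$. The main new tool is a structure theorem that describes what remains of sparsity after the rows are orthonormalized.
\end{abstract}

\section{Introduction}

\subsection{Nested subset selection}

Let $X\in\R^{m\times n}$ be a nonzero matrix with columns $x_1,\dots,x_n$. For $\cS\subseteq\overline{1,n}=\{1,\dots,n\}$ put $Y(\cS)=X_\cS X_\cS^T=\sum_{j\in\cS}x_jx_j^T$, and let $l(\cS)$ be the largest number with $Y(\cS)\succeq l(\cS)XX^T$. The average of $Y(\cS)$ over all sets of size $k$ is $(k/n)XX^T$. We therefore measure the quality of a set by its \emph{deficit}
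\[
\df(\cS)=|\cS|-n\,l(\cS),
\]
the number of columns that it wastes in comparison with this average. If $X$ has full row rank and $\df(\cS)<k=|\cS|$, then
\begin{equation}\label{eq:pinv}
\|X_\cS^\dag\|_\xi^2\le\frac{n}{k-\df(\cS)}\,\|X^\dag\|_\xi^2,\qquad \xi\in\{2,F\},
\end{equation}
with equality for $\xi=2$ when the rows of $X$ are orthonormal.

Kozyrev and Osinsky~\cite{KO} showed that a greedy method with a single barrier finds, for any prescribed $k$, a set of size $k$ with deficit at most $2\sqrt{mk}$. Their barrier is tuned to $k$, so the sets obtained for different $k$ are unrelated. Their guarantee also ignores the structure of $X$: it is the same for the dense matrices and for the graph incidence matrices in their experiments. This suggests the following problem.

\begin{problem}[Nested subset selection]\label{prob}
Call $X$ \emph{$r$-sparse} if each column has at most $r$ nonzero entries; $r=\infty$ means no restriction. Order the columns of an $r$-sparse matrix so that every initial segment has a small deficit. What is the smallest deficit that can be guaranteed?
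\end{problem}

\subsection{Applications}

A good ordering is needed whenever the budget is not known in advance. In experimental design or sensor placement, it allows one to stop after any number of measurements, or to add new ones without discarding the old. Sparse columns arise when each measurement involves few parameters, as in pairwise comparisons and block designs. For the weighted incidence matrix of a graph we have $r=2$, and $Y(\cS)$ is the Laplacian of a subgraph. In that case $l(\cS)$ bounds from below the fraction of the algebraic connectivity that the subgraph retains.

The deficit does not change when $X$ is multiplied on the left by an invertible matrix. Hence sparsity is only needed in some basis. In particular, our bounds apply to the dense matrix formed by all right singular vectors of a sparse matrix that correspond to nonzero singular values.

\subsection{Our contributions}

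We solve Problem~\ref{prob} to leading order when $k/m$ is large.

\begin{enumerate}
\item For every $\eta>0$ there is $K$ such that every $r$-sparse matrix, $2\le r\le\infty$, has an ordering whose initial segments satisfy
\begin{equation}\label{eq:main}
\df(\cS)\le\Big(2\sqrt{(1-1/r)(1-k/n)}+\eta\Big)\sqrt{mk}\qquad\text{for all }k=|\cS|\ge Km
\end{equation}
(Theorem~\ref{thm:main}). For dense matrices, the new point is that one ordering serves all $k$. For finite $r$, the bound improves on the known ones already for a single $k$.

\item If weights are allowed, then $(4(1-1/r)+o(1))\,m/\varepsilon^2$ columns approximate $XX^T$ from both sides with relative error $\varepsilon$, as $\varepsilon\to0$ (Theorem~\ref{thm:weighted}). The theorem of Batson, Spielman and Srivastava~\cite{BSS} gives the constant $4$.

\item Both constants are optimal for every $r$ (Theorem~\ref{thm:lower}).
\end{enumerate}

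The upper bounds are existence results. They use Brouwer's theorem and a global minimizer, and we claim no bound on the running time. The constant $K$ is very large, and we say nothing about the range $k=O(m)$.

\subsection{Related work}

\subsubsection{Upper bounds}

Avron and Boutsidis~\cite{AB} applied the barrier method of~\cite{BSS} to subset selection. Unweighted versions of the method were developed by Anderson, Gu and Melgaard~\cite{AGM} and in~\cite{KO}. Xie and Xu~\cite{XX} used interlacing polynomials and gained the factor $\sqrt{1-k/n}$. The recent exchange and volume sampling algorithms~\cite{OK,KO2} are aimed at the Frobenius norm; their spectral bounds are weaker by a factor of order $m$ when $m\ll k\ll n$. Table~\ref{tab} compares the strongest guarantees. To our knowledge, no earlier bound improves the leading constant for all $r$-sparse matrices, or attains it along a nested family.

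\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Source & Leading term of the deficit & Sizes covered\\
\hline\hline
Kozyrev and Osinsky~\cite{KO} & $2\sqrt{mk}$ & one prescribed $k$\\
\hline
Xie and Xu~\cite{XX} & $2\sqrt{(1-k/n)\,mk}$ & one prescribed $k$\\
\hline
Theorem~\ref{thm:main} & $2\sqrt{(1-1/r)(1-k/n)\,mk}$ & all $k\ge Km$ at once\\
\hline
\end{tabular}
\caption{Guarantees for $r$-sparse matrices when $k\gg m$.}\label{tab}
\end{table}

\subsubsection{Lower bounds}

The lower bound $(n-m+1)/(k-m+1)$ on the factor in~\eqref{eq:pinv}, discussed in~\cite{KO}, corresponds to a deficit smaller than $m$. Nikolov, Singh and Tantipongpipat~\cite{NST} used an Alon--Boppana argument to show that the order $\sqrt{mk}$ is necessary. For weighted sparsifiers of graphs, Srivastava and Trevisan~\cite{ST} and Chen, Shi and Trevisan~\cite{CST} proved the lower bound $(2-o(1))m/\varepsilon^2$ under girth assumptions. This is the Ramanujan value, and it is the case $r=2$ of our constant. Whether it is attained for all graphs was asked in~\cite[Section~1.4]{CST}.

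\subsection{Organization}

Section~\ref{sec:upper} develops the construction and ends with Theorems~\ref{thm:main} and~\ref{thm:weighted} and a comparison of methods. Section~\ref{sec:lower} proves the matching lower bounds.

\section{Constructing the ordering}\label{sec:upper}

\subsection{The goal of the construction}

We use the following consequence of~\cite[Theorem~1]{KO}. For every nonempty set $\cA$ of columns and every integer $0\le i\le|\cA|$, there is $\cS\subseteq\cA$ with
\begin{equation}\label{eq:KO}
|\cS|=i,\qquad Y(\cS)\succeq\frac{i-2\sqrt{mi}}{|\cA|}\,Y(\cA).
\end{equation}
Indeed, for $i\le 4m$ this is trivial. Otherwise, that theorem, applied after orthonormalization in the span of the columns, gives a factor of at least $(\sqrt i-\sqrt{m-1})^2/|\cA|$.

\begin{definition}
Vectors $v_1,\dots,v_n\in\R^m$ form an \emph{$r$-sparse frame} if $\sum_jv_jv_j^T=dI$, where $d=n/m$, and there is a basis $\phi_1,\dots,\phi_m$ in which every $v_j$ has at most $r$ nonzero coordinates.
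\end{definition}

An $r$-sparse matrix is turned into such a frame by deleting dependent rows and multiplying by $\sqrt d\,(XX^T)^{-1/2}$. An inequality $\sum_jc_jv_jv_j^T\succeq0$ is then equivalent to $\sum_jc_jx_jx_j^T\succeq0$.

We will start from a fractional selection and round it. To see why sparsity should help, suppose that each $v_j$ is a sum of $r$ orthogonal parts, each lying on one of $O(m)$ lines. Imposing $O(m)$ linear constraints on the rounding cancels the outer product of each part with itself. This removes at least a fraction $1/r$ of the variance. The difficulty is that the basis $\phi_i$ may be arbitrarily ill-conditioned, so the natural parts of $v_j$ may be huge and may nearly cancel.

\subsection{Sparse matrices after orthonormalization}

The next lemma shows that bounded and almost orthogonal parts can always be recovered.

\begin{lemma}\label{lem:structure}
For finite $r$, $C\ge1$ and $\kappa>0$ there is $K$ with the following property. Let $v_1,\dots,v_n$ be an $r$-sparse frame and $J=\{j:\|v_j\|\le C\}$. There are at most $Km$ subspaces $U_1,U_2,\dots$ of dimension at most $r$, and decompositions
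\[
v_j=u_{j0}+\sum_{a\in\alpha_j}u_{ja},\qquad |\alpha_j|\le r,\quad u_{ja}\in U_a\ \ (a\in\alpha_j),\qquad j\in J,
\]
with all terms of norm at most $rC$, such that for every symmetric $G$
\begin{equation}\label{eq:err}
\frac1n\sum_{j\in J}e_j(G)\le\kappa\|G\|_2,\qquad
e_j(G)=|u_{j0}^TGu_{j0}|+\sum_{\substack{a,a'\in\alpha_j\cup\{0\}\\a\ne a'}}|u_{ja}^TGu_{ja'}|.
\end{equation}
\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$. For $L\ge1$ put $\pi=\epsilon^2/(rL)$, let $h$ be the least integer with $(1-\pi^{r^2})^h\le\epsilon/r$, and put
\[
\delta=\delta(L)=\min\{\epsilon/(r^2Lh),\ \epsilon^2\pi^2\}.
\]
\begin{enumerate}[wide]
\item \emph{Merging coordinates.} We maintain a family of at most $Lm$ subsets of $\overline{1,m}$, called cells. For each $j\in J$ we maintain a partition $\alpha_j$ of the support of $v_j$, in the basis $\phi_i$, into cells. Initially the cells are singletons and $L=1$.

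Call a pair of cells heavy if it is contained in more than $\delta(L)d$ of the partitions. There are at most $r^2m/\delta(L)$ heavy pairs. If more than $\epsilon n$ partitions contain a heavy pair, merge one heavy pair in each of them, replace $L$ by $L+r^2/\delta(L)$, and repeat. Each round decreases $\sum_j|\alpha_j|\le rn$ by more than $\epsilon n$. The process therefore stops within $r/\epsilon$ rounds, and the final values of $L$ and $1/\delta$ are bounded in terms of $r$ and $\epsilon$.

Set aside the at most $\epsilon n$ columns that still contain a heavy pair. Any two cells now occur together in at most $\delta d$ of the remaining columns. We may assume $\delta d\ge1$. Otherwise $d$ is bounded, and the lemma holds with a separate line $U_a$ for each column.

Let $V_a$ be the span of $\{\phi_i:i\in a\}$, and write $v_j=\sum_{a\in\alpha_j}b_{ja}$ with $b_{ja}\in V_a$.

\item \emph{Extracting bases.} For each cell $a$, form a pool of the remaining columns $j$ with $a\in\alpha_j$, and repeat the following $h$ times. Among the vectors $b_{ja}$ of the pool, choose a basis of their span of maximal volume; it may be empty. Delete from the pool the columns of this basis, and all columns that share with one of them a cell other than $a$.

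One round deletes at most $r+r(r-1)\delta d\le r^2\delta d$ columns. In total, at most $Lm\cdot h\cdot r^2\delta d\le\epsilon n$ columns are deleted from some pool. Set them aside too. For any other column $j$ and any $a\in\alpha_j$, Cramer's rule expresses $b_{ja}$ in each of the $h$ bases of $a$ with coefficients in $[-1,1]$.

\item \emph{Removing cancellation.} Mark each cell independently with probability $\pi$. Let $E$ be the sum of the spaces $V_a$ over marked cells, and $P$ the orthogonal projector onto $E^\perp$. The expectation of $\dim E$ is at most $\epsilon^2m$.

Call a basis of the cell $a$ pinned if all cells of its columns, other than $a$, are marked. For a fixed $a$, these $h$ events depend on disjoint sets of cells, and each has probability at least $\pi^{r^2}$. Hence the expected number of columns containing a cell with no pinned basis is at most $\epsilon n$. By Markov's inequality, there is a marking with $\dim E\le3\epsilon^2m$ and at most $3\epsilon n$ such columns. Fix it, and set those columns aside.

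A column $i$ of a pinned basis of $a$ satisfies $Pb_{ia}=Pv_i$, so $\|Pb_{ia}\|\le C$. By Step~2, every column that has not been set aside satisfies
\[
\|Pb_{ja}\|\le rC\qquad\text{for all }a\in\alpha_j.
\]

\item \emph{Orthogonality.} Let $\Pi_a$ be the orthogonal projector onto $PV_a$, and $\Theta=\sum_a\Pi_a$. Let $P'$ project onto the span of those eigenvectors of $\Theta$ in $E^\perp$ whose eigenvalues are at most $1/\pi$. Since $\tr\Theta\le rLm$, we have $\rank(I-P')\le4\epsilon^2m$.

Put $U_a=P'V_a$, $u_{ja}=P'b_{ja}=P'\Pi_aPb_{ja}$ and $u_{j0}=(I-P')v_j$. For the at most $5\epsilon n$ columns that were set aside, put instead $\alpha_j=\varnothing$ and $u_{j0}=v_j$. The frame identity gives $\frac1n\sum_j\|(I-P')v_j\|^2\le4\epsilon^2$, so
\[
\frac1n\sum_{j\in J}\|u_{j0}\|\le2\epsilon+5C\epsilon .
\]
For the terms that do not involve $u_{j0}$, Steps~1 and~3 give
\begin{align*}
\sum_{j\in J}\sum_{a\ne a'\in\alpha_j}(u_{ja}^TGu_{ja'})^2
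&\le(rC)^4\delta d\sum_{a,a'}\|\Pi_aP'GP'\Pi_{a'}\|_F^2\\
&=(rC)^4\delta d\,\tr\big((P'\Theta P'G)^2\big)\le(rC)^4\epsilon^2n\|G\|_2^2 .
\end{align*}
By the Cauchy--Schwarz inequality, the left side of~\eqref{eq:err} is $O_{r,C}(\epsilon)\|G\|_2$. It remains to take $\epsilon$ small enough.\qedhere
\end{enumerate}
\end{proof}

\subsection{A matrix-valued barrier}

We now turn Lemma~\ref{lem:structure} into a matrix inequality. The matrix $G$ below plays the role of the resolvent in the barrier method. The matrix $B_j$ is what remains of $v_jv_j^T$ after the cancellation described above. The gain from sparsity is the term with $1/r$ in~\eqref{eq:trace}.

\begin{proposition}\label{prop:barrier}
Fix $2\le r\le\infty$, $C\ge1$, $\lambda,\kappa>0$, and a bounded continuous function $\nu:[0,\infty)\to(0,\infty)$. There is $K$ with the following property. For every $r$-sparse frame, with $J=\{j:\|v_j\|\le C\}$, there are a matrix $0\prec G\preceq\lambda^{-1}I$, numbers $g_j\in[0,K]$, and matrices $B_j$ of rank at most $K$ ($j\in J$) such that:
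\begin{enumerate}
\item $\sum_j\delta_jB_j=\sum_j\delta_jv_jv_j^T$ for all $\delta$ in a subspace of $\R^J$ of codimension at most $Km$;
\item with $\nu_j=\nu(g_j)$,
\begin{gather}
G^{-1}+\frac1d\sum_{j\in J}\nu_jB_j^TGB_j\preceq\lambda I+\frac1d\sum_{j\in J}\nu_jg_jv_jv_j^T,\label{eq:barrier}\\
\frac1n\sum_{j\in J}\Big(\lambda g_j+\frac{\nu_jg_j^2}{r}\Big)\le1+\kappa.\label{eq:trace}
\end{gather}
\end{enumerate}
\end{proposition}

\begin{proof}
For $r=\infty$ take $G=\lambda^{-1}I$, $B_j=v_jv_j^T$ and $g_j=\|v_j\|^2/\lambda$. For finite $r$, apply Lemma~\ref{lem:structure} with a small accuracy $\kappa'\le1$.
\begin{enumerate}[wide]
\item Given $0\preceq G\preceq\lambda^{-1}I$, define for $a\in\alpha_j\cup\{0\}$
\[
y_{ja}=\kappa'+\sum_{a'\in\alpha_j\cup\{0\}}|u_{ja}^TGu_{ja'}|,\qquad g_j=\sum_{a\in\alpha_j\cup\{0\}}y_{ja},\qquad\omega_{ja}=\nu(g_j)\,y_{ja}>0 .
\]
For $a\ne0$, let $H_a$ be a matrix minimizing $\sum_{j:\,a\in\alpha_j}\omega_{ja}\|v_j-H_au_{ja}\|^2$, and let $H_0=0$. Put
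\[
\hat v_{ja}=H_au_{ja},\qquad w_{ja}=v_j-\hat v_{ja},\qquad B_j=\sum_{a\in\alpha_j\cup\{0\}}u_{ja}w_{ja}^T,\qquad R(G)=\frac1d\sum_{j,a}\omega_{ja}\hat v_{ja}\hat v_{ja}^T .
\]
Then $v_jv_j^T-B_j=\sum_{a\in\alpha_j}u_{ja}u_{ja}^TH_a^T$. Thus the first claim holds whenever $\sum_j\delta_ju_{ja}u_{ja}^T=0$ for all $a\ne0$. These are at most $r^2$ linear conditions for each $a$.

\item The fitted values $\hat v_{ja}$ are obtained by projecting onto a fixed subspace, in an inner product that depends continuously on $G$. So $R(G)\succeq0$ is continuous, and $G\mapsto(\lambda I+R(G))^{-1}$ is a continuous map of $\{0\preceq G\preceq\lambda^{-1}I\}$ into itself. By Brouwer's theorem we can fix $G$ with
\begin{equation}\label{eq:fixed}
G^{-1}=\lambda I+R(G).
\end{equation}
Diagonal dominance gives $B_j^TGB_j\preceq\sum_ay_{ja}w_{ja}w_{ja}^T$. The normal equations $\sum_j\omega_{ja}w_{ja}u_{ja}^T=0$, $a\ne0$, give
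\[
\frac1d\sum_{j,a}\omega_{ja}w_{ja}w_{ja}^T=\frac1d\sum_j\nu_jg_jv_jv_j^T-R(G).
\]
Together with~\eqref{eq:fixed}, this proves~\eqref{eq:barrier}.

\item All $y_{ja}$, $g_j$ and $\nu_j$ are bounded independently of $\kappa'$. Each of the quantities
\[
y_{j0},\qquad g_j-v_j^TGv_j,\qquad y_{ja}-u_{ja}^TGu_{ja},\qquad y_{ja}-u_{ja}^TGv_j
\]
is $O(\kappa'+e_j(G))$, and so is $O(\kappa')$ on average by~\eqref{eq:err}. In particular,
\[
\frac1m\tr G\ge\frac1n\sum_{j\in J}v_j^TGv_j\ge\frac1n\sum_{j\in J}g_j-O(\kappa').
\]
Next,
\begin{align*}
\frac1m\tr\big(GR(G)\big)&\overset{(a)}{\ge}\frac1n\sum_{j\in J}\sum_{a\in\alpha_j}\omega_{ja}\big(2u_{ja}^TGv_j-u_{ja}^TGu_{ja}\big)\\
&\ge\frac1n\sum_{j\in J}\nu_j\sum_{a\in\alpha_j}y_{ja}^2-O(\kappa')\overset{(b)}{\ge}\frac1{rn}\sum_{j\in J}\nu_jg_j^2-O(\kappa').
\end{align*}
Here $(a)$ uses $\hat v^TG\hat v\ge2u^TG\hat v-u^TGu$ and the normal equations, and $(b)$ is the Cauchy--Schwarz inequality with $|\alpha_j|\le r$. By~\eqref{eq:fixed}, $\lambda\tr G+\tr(GR(G))=m$. This gives~\eqref{eq:trace} for small $\kappa'$.\qedhere
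\end{enumerate}
\end{proof}

\subsection{One step of the rounding process}

We next show that an inequality such as~\eqref{eq:barrier} survives rounding, and that many such inequalities can be maintained together. Fix $K\ge1$ and $\gamma\in(0,1]$, and put
\[
\sigma(z)=(1+\gamma)z(1-z)+\gamma .
\]

\begin{definition}\label{def:system}
A \emph{system} on a set $J\subseteq\overline{1,n}$ consists of an initial point $p\in[0,1]^J$ and square matrices $M$, $A_j$, $B_j$ ($j\in J$) of a common size at most $m$. We require that $M$ and the $A_j$ are symmetric, $\|M\|_2\le K$, $\rank B_j\le K$, and $\sum_j\delta_jA_j=\sum_j\delta_jB_j$ on a subspace of codimension at most $Km$.

A point $z\in[0,1]^J$ is \emph{safe} if $\sum_jz_j=\sum_jp_j$ and, for each choice of sign, there is $G\succ0$ with
\begin{equation}\label{eq:safe}
G^{-1}+\frac\gamma m\tr(G)\,I+\sum_j\sigma(z_j)B_j^TGB_j\pm\sum_j(z_j-p_j)A_j-M\prec0 .
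\end{equation}
\end{definition}

In particular, a safe point satisfies
\begin{equation}\label{eq:conseq}
-M\preceq\sum_j(z_j-p_j)A_j\preceq M .
\end{equation}

\begin{lemma}\label{lem:round}
Consider $s\ge1$ systems on sets $J_t$, with safe points $z^{(t)}$. Let $\cI\subseteq\overline{1,n}$ and $\zeta\in[0,1]^\cI$. Suppose that $z^{(t)}_j=c_{tj}\zeta_j$ with $c_{tj}\in[0,1]$ for all $j\in\cI\cap J_t$. Keeping the $c_{tj}$ and the coordinates outside $\cI$ fixed, one can change $\zeta$ so that all $z^{(t)}$ remain safe and only $O(sm)$ coordinates of $\zeta$ lie outside $\{0,1\}$. The implied constant depends only on $K$ and $\gamma$.
\end{lemma}

\begin{proof}
We treat the two signs in~\eqref{eq:safe} as separate blocks, replacing $A_j,B_j$ by $-A_j,-B_j$ in the second one. From now on $t$ indexes these $2s$ blocks, and $c_{tj}=0$ for $j\notin J_t$. All matrices are block diagonal, and we omit the block index when it is clear.
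\begin{enumerate}[wide]
\item \emph{An extremal point.} Let $F(\zeta,G)$ be the direct sum of the left sides of~\eqref{eq:safe}, plus
\[
\epsilon\Big(\tr G+(1+\gamma)\sum_{j\in\cI}\zeta_j(1-\zeta_j)\Big)I .
\]
Choose $\epsilon>0$ so small that $F\prec0$ at the given point. Minimize $\lambda_{\max}(F)$ over $G\succ0$ and over all $\zeta\in[0,1]^\cI$ that preserve the sums $\sum_jz^{(t)}_j$. On the set $\{F\preceq0\}$ both $G$ and $G^{-1}$ are bounded, so the minimum $\mu<0$ is attained. At a minimizer all $z^{(t)}$ are safe. We show that the number $N$ of its fractional coordinates $\zeta_j$ is $O(sm)$.

\item \emph{Optimality in $G$.} Let $\Sigma(G)$ be the part of $F$ that is linear in $G$. On symmetric matrices define $\cL U=U-\Sigma(GUG)$. The derivative of $F$ in the direction $GUG$ is $-\cL U$. By minimality, no $\cL U$ is positive definite on the top eigenspace of $F$. The separation theorem gives $W\succeq0$, supported on that eigenspace, with $\tr W=1$ and $\cL^*W=0$. The last equation reads
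\begin{equation}\label{eq:W}
W=G\,\Sigma^*(W)\,G .
\end{equation}
Every positive semidefinite solution $W'$ of~\eqref{eq:W} satisfies $W'\succeq\epsilon\tr(W')G^2$, so it is zero or positive definite. Hence $W\succ0$ and $F=\mu I$.

If $W''$ is any symmetric solution, take the least $c$ with $cW-W''\succeq0$. This matrix is a singular solution, so it vanishes. Thus $\ker\cL^*$ is spanned by $W$, and the range of $\cL$ is $\{V:\tr(WV)=0\}$.

\item \emph{Small operators.} Give matrices the Euclidean norm $\|U\|_\circ=\|G^{1/2}UW^{1/2}\|_F$. In block $t$, write $\sigma_j=\sigma(z_j)$, $\sigma_j'=\sigma'(z_j)\in[-2,2]$, and
\[
a_{tj}=\|G^{1/2}B_jG^{1/2}\|_F,\qquad b_{tj}=\|W^{-1/2}GB_jW^{1/2}\|_F,\qquad q_{tj}=\|B_j\|_\circ .
\]
By~\eqref{eq:safe} and~\eqref{eq:conseq}, each block has $\sum_j\sigma_jB_j^TGB_j\preceq2KI$ and $\tr G\le2Km/\gamma$. By~\eqref{eq:W}, it also has $G\big(\sum_j\sigma_jB_jWB_j^T\big)G\preceq W$. Taking traces against $G$ and $W^{-1}$, respectively,
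\begin{equation}\label{eq:ab}
\sum_j\sigma_ja_{tj}^2\le4K^2m/\gamma,\qquad\sum_j\sigma_jb_{tj}^2\le m .
\end{equation}
Since $\sigma_j\ge\gamma$, the same sums without $\sigma_j$ are $O(m)$ as well.

In terms of $\widetilde U=G^{1/2}UW^{1/2}$, the map $U\mapsto B_j^TGUGB_j$ becomes
\[
\widetilde U\mapsto(G^{1/2}B_j^TG^{1/2})\,\widetilde U\,(W^{-1/2}GB_jW^{1/2}).
\]
Both factors have rank at most $K$, so this map has nuclear norm at most $Ka_{tj}b_{tj}$. By~\eqref{eq:ab}, the blockwise map $\mathcal TU=\sum_j\sigma_jB_j^TGUGB_j$ has nuclear norm $O(sm)$.

Put $\theta=\gamma/20$. It follows that the symmetric matrices contain a subspace $\mathcal U$ of codimension $O(sm)$ on which $\|\mathcal TU\|_\circ\le\theta\|U\|_\circ$ and every block of $GUG$ has zero trace. On $\mathcal U$ we have $\cL U=U-\mathcal TU$. Therefore
\begin{equation}\label{eq:inv}
\|U\|_\circ\le(1-\theta)^{-1}\|\cL U\|_\circ\qquad(U\in\mathcal U),
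\end{equation}
and $\cL\mathcal U$ also has codimension $O(sm)$.

\item \emph{Choosing a direction.} For $\delta$ supported on the fractional coordinates, put
\[
|\delta|^2=\sum_j\delta_j^2\Big(\epsilon+\sum_tc_{tj}^2q_{tj}^2\Big).
\]
Define three linear maps, the first two blockwise:
\begin{gather*}
\mathcal B\delta=\sum_jc_{tj}\delta_jB_j,\qquad\mathcal Q\delta=\sum_jc_{tj}\delta_j\sigma_j'B_j^TGB_j,\\
\langle\mathcal C\delta,U\rangle_\circ=\sum_{t,j}c_{tj}\delta_j\sigma_j'\tr\big(WB_j^TGUGB_j\big).
\end{gather*}
We have $\|B_j^TGB_j\|_\circ\le a_{tj}q_{tj}$ and $|\tr(WB_j^TGUGB_j)|\le b_{tj}q_{tj}\|U\|_\circ$. Consequently, with respect to $|\cdot|$ and $\|\cdot\|_\circ$, the squared Hilbert--Schmidt norms of $\mathcal B$, $\mathcal Q$, $\mathcal C$ are at most
\[
N,\qquad4\sum_{t,j}a_{tj}^2=O(sm),\qquad4\sum_{t,j}b_{tj}^2=O(sm).
\]
So $\mathcal B$ has norm at most $1+\theta$ on a subspace of dimension at least $N-N/(1+\theta)^2\ge\theta N$. The maps $\mathcal Q$ and $\mathcal C$ have norm at most $\theta$ on a subspace of codimension $O(sm)$.

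Impose in addition $\sum_j\delta_j(1-2\zeta_j)=0$ and, in each block, $\sum_jc_{tj}\delta_j=0$ and $\sum_jc_{tj}\delta_j(A_j-B_j)=0$. Then the derivative of $F$ in the direction $\delta$ is the symmetric matrix $\mathcal B\delta+\mathcal Q\delta$. Finally, require this matrix to lie in $\cL\mathcal U$. All of these are $O(sm)$ linear conditions.

If $N/(sm)$ exceeds a suitable constant, there are therefore $\delta$ with $|\delta|=1$ and $U\in\mathcal U$ such that
\[
\cL U=\mathcal B\delta+\mathcal Q\delta,\qquad\|\mathcal C\delta\|_\circ\le\theta,\qquad\|U\|_\circ\le\frac{1+2\theta}{1-\theta}\le1+4\theta,
\]
where the last bound uses~\eqref{eq:inv}.

\item \emph{Descent.} For a symmetric matrix $V$ and small $\tau$, put
\[
G(\tau)=\big(G^{-1}-\tau U+\tau^2(UGU+V)\big)^{-1}=G+\tau GUG-\tau^2GVG+O(\tau^3).
\]
By the choice of $U$, the first-order terms cancel, and
\[
F(\zeta+\tau\delta,G(\tau))=\mu I+\tau^2(\Gamma+\cL V)+O(\tau^3),
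\]
where block $t$ of $\Gamma$ is
\[
UGU+\sum_jc_{tj}\delta_j\sigma_j'B_j^TGUGB_j-(1+\gamma)\sum_j\delta_j^2\big(c_{tj}^2B_j^TGB_j+\epsilon I\big).
\]
Now
\[
\tr(W\Gamma)=\|U\|_\circ^2+\langle\mathcal C\delta,U\rangle_\circ-(1+\gamma)\le(1+4\theta)(1+5\theta)-(1+20\theta)<0 .
\]
By Step~2, we can choose $V$ with $\Gamma+\cL V=\tr(W\Gamma)I$. For small $\tau\ne0$ this decreases $\lambda_{\max}(F)$, a contradiction.\qedhere
\end{enumerate}
\end{proof}

\subsection{Preparing one sampling rate}

To guarantee a fraction $\rho$ of $Y(\cA)$, we start slightly above the constant point $\rho$. The excess is chosen to pay for the right side of~\eqref{eq:barrier}, and its total is the eventual deficit. Columns of large norm are orthonormalized again on their own.

\begin{proposition}\label{prop:level}
Fix $2\le r\le\infty$, $\rho\in(0,1)$ and $\eta>0$. Let $\cA$ be a set of at most $N$ nonzero columns of an $r$-sparse matrix, where $N/m$ is large enough. Then $\cA$ splits into a \emph{remainder} $\cZ$ with $|\cZ|\le m^{3/4}N^{1/4}$ and $O(\log(N/m))$ \emph{pieces}. Each piece carries a system whose initial point $p$ is safe, and:
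\begin{enumerate}
\item $\rho\le p_j\le\rho+O((m/N)^{1/8})$ for all $j\in\cA\setminus\cZ$;
\item $\sum_{j\in\cA\setminus\cZ}(p_j-\rho)\le\big(2\sqrt{(1-1/r)\rho(1-\rho)}+\eta\big)\sqrt{mN}$;
\item if $z$ is safe on every piece, then $\sum_{j\in\cA\setminus\cZ}z_jx_jx_j^T+Y(\cZ)\succeq\rho\,Y(\cA)$.
\end{enumerate}
All constants, including the parameters $K,\gamma$ of the systems, depend only on $r,\rho,\eta$.
\end{proposition}

\begin{proof}
Choose $\beta\in(1/2,1]$ with $\beta\ge1-1/r$, and a constant $\nu>\rho(1-\rho)$, each close to its lower bound. Choose a large $C\ge2$ and a small $\kappa>0$. Put $\lambda=(2\beta-1)\sqrt{\nu/\beta}>0$.
\begin{enumerate}[wide]
\item Let $\cA^1=\cA$. As long as $N_h=|\cA^h|>m^{3/4}N^{1/4}$, turn the columns of $\cA^h$ into a frame, of dimension $m_h\le m$, and put $d_h=N_h/m_h$. Apply Proposition~\ref{prop:barrier} to it. The resulting set $J_h$ is the next piece, and $\cA^{h+1}=\cA^h\setminus J_h$. Since the mean of $\|v_j\|^2$ is $1$, we have $N_{h+1}\le N_h/C^2$. The last set $\cA^h$ is the remainder.

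\item Put $g_j=0$ on $\cA^h\setminus J_h$, and let $\bar g$ be the mean of $g_j$ over $\cA^h$. By~\eqref{eq:trace} and convexity,
\[
\lambda\bar g+(1-\beta)\nu\bar g^2\le1+\kappa .
\]
The left side equals $1$ at $\bar g=(\beta\nu)^{-1/2}$. Hence $\bar g\le(1+\kappa)(\beta\nu)^{-1/2}$, and $\lambda+\nu\bar g\le2(1+\kappa)\sqrt{\beta\nu}$.

Define
\[
\pi_{hj}=d_h^{-1/2}(\lambda+\kappa+\nu g_j)\quad(j\in\cA^h),\qquad p_j=\rho+\sum_{h:\,j\in\cA^h}\pi_{hj}\quad(j\in\cA),
\]
where $h$ runs over the pieces. The $N_h$ decrease geometrically and exceed $m^{3/4}N^{1/4}$, so $\sum_hd_h^{-1/2}=O((m/N)^{1/8})$. This is the first claim. Moreover,
\[
\sum_{j\in\cA}(p_j-\rho)\le\big(2(1+\kappa)\sqrt{\beta\nu}+\kappa\big)\sum_h\sqrt{mN_h}\le\frac{2(1+\kappa)\sqrt{\beta\nu}+\kappa}{1-1/C}\sqrt{mN},
\]
which gives the second claim for a suitable choice of the parameters.

\item On $J_h$, take the system with matrices
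\[
d_h^{-1/2}v_jv_j^T,\qquad d_h^{-1/2}B_j,\qquad M=(\lambda+\kappa)I+\frac\nu{d_h}\sum_{j\in J_h}g_jv_jv_j^T .
\]
For small $\gamma$ and large $N/m$, we have $p_j<1$, $\sigma(p_j)\le\nu$ and $\gamma/\lambda<\kappa$. Then $p$ is safe by~\eqref{eq:barrier}.

For a safe $z$, substitute $I=d_h^{-1}\sum_{j\in\cA^h}v_jv_j^T$ into~\eqref{eq:conseq} and return to the original columns:
\[
\sum_{j\in J_h}(z_j-p_j)x_jx_j^T\succeq-\sum_{j\in\cA^h}\pi_{hj}x_jx_j^T .
\]
Summing over $h$ gives $\sum_{j\in\cA\setminus\cZ}z_jx_jx_j^T+\sum_{j\in\cZ}p_jx_jx_j^T\succeq\rho\,Y(\cA)$. The third claim follows.\qedhere
\end{enumerate}
\end{proof}

\subsection{The complete construction and main theorem}

It suffices to construct a chain of sets whose sizes form a slowly decreasing geometric sequence. The gaps can then be filled as follows.

\begin{lemma}\label{lem:fill}
Let $\cS\subseteq\cS'$ and $N=|\cS'\setminus\cS|$. The columns of $\cS'\setminus\cS$ can be added to $\cS$ one at a time so that every intermediate set has deficit at most $\max\{\df(\cS),\df(\cS')\}+7\sqrt{mN}$.
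\end{lemma}

\begin{proof}
Assume $N\ge2$, and add $i=\lfloor N/2\rfloor$ columns of $\cS'\setminus\cS$ chosen by~\eqref{eq:KO}. The resulting set $\cS''$ satisfies $Y(\cS'')\succeq(1-\theta)Y(\cS)+\theta Y(\cS')$, where $\theta=\max\{0,i-2\sqrt{mi}\}/N$. Hence
\[
\df(\cS'')\le(1-\theta)\df(\cS)+\theta\df(\cS')+2\sqrt{mi}.
\]
Repeat this in the two remaining gaps. If $N\le2^L<2N$, the accumulated loss is at most $2\sqrt m\sum_{h=0}^{L-1}2^{h/2}\le7\sqrt{mN}$.
\end{proof}

If we built the chain by selecting each set from the previous one independently, the errors would add up and the constant would be lost. Instead, each rounding step also keeps safe the systems of the next $T$ sets of the chain.

\begin{theorem}\label{thm:main}
For every $\eta>0$ there is $K$ with the following property. Let $2\le r\le\infty$, and let $X\in\R^{m\times n}$ be a nonzero $r$-sparse matrix. The columns of $X$ can be ordered so that, for every $k$ with $Km\le k\le n$, the set $\cS$ of the first $k$ columns satisfies~\eqref{eq:main}. In particular, if $X$ has full row rank, then so does $X_\cS$, and
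\[
\|X_\cS^\dag\|_\xi^2\le\frac{n}{k-\big(2\sqrt{(1-1/r)(1-k/n)}+\eta\big)\sqrt{mk}}\,\|X^\dag\|_\xi^2,\qquad\xi\in\{2,F\}.
\]
\end{theorem}

\begin{proof}
We assume $\eta\le1/10$ and prove the bound with $25\eta$ in place of $\eta$. Constants may depend on $r$, because all $r>1/\eta$ are covered by the case $r=\infty$ at a further cost of $2\eta$. Zero columns can be placed last, so we assume that there are none.

Put $q=1-\eta^2$, and fix $T$ with $q^T\le\eta^2$. Define
\[
k_t=q^tn,\qquad c_t=2\sqrt{(1-1/r)(1-q^t)},\qquad b(t)=\max\{0,t-T\}.
\]
Let $K_0$ be a large constant and $K=2K_0$. Assume $n\ge Km$, and let $\ell$ be the last index with $k_\ell\ge K_0m$. The constants in $O(\cdot)$ below do not depend on $K_0$.

\begin{enumerate}[wide]
\item \emph{The process.} We construct active sets $\overline{1,n}=\cA_0\supseteq\cA_1\supseteq\dots\supseteq\cA_\ell$ and retired sets $\cZ_t\subseteq\cA_{t-1}\setminus\cA_t$, maintaining
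\begin{equation}\label{eq:size}
|\cA_t|\le k_t+(c_t+6\eta)\sqrt{mk_t}.
\end{equation}
Level $t\in\overline{1,\ell}$ is \emph{opened} as soon as $\cA_b$ is known, where $b=b(t)$. To open it, apply Proposition~\ref{prop:level} to $\cA_b$ with $\rho=q^{t-b}$, with $N=k_b+4\sqrt{mk_b}$, and with accuracy $\eta q^{T/2}$. Set its current point $z^{(t)}$ equal to its initial point $p^{(t)}$. Only $T$ values of $\rho$ occur, so all systems can be given the same parameters.

Stage $i\in\overline{1,\ell}$ produces $\cA_i$ from $\cA_{i-1}$. First retire the columns of $\cA_{i-1}$ that lie in the remainder of an open level, and let $\cI$ be the set of the other columns. Apply Lemma~\ref{lem:round} to all systems of the open levels $t\in\overline{i,i+T-1}$, with
\[
\zeta_j=z^{(i)}_j,\qquad c_{tj}=z^{(t)}_j/z^{(i)}_j\qquad(j\in\cI).
\]
Columns that end with $\zeta_j=1$ form $\cA_i$. Columns with $\zeta_j=0$ are discarded, and their values vanish at all open levels. Columns with fractional $\zeta_j$ are retired. The values of a retired column are never changed again. Level $i$ is now closed.

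The stage involves $O(\log(k_i/m))$ systems. Hence the set $\cZ_i$ of all columns retired in it satisfies
\begin{equation}\label{eq:retired}
|\cZ_i|=O(m^{3/4}k_i^{1/4}).
\end{equation}

\item \emph{The process is well defined.} We must check that $c_{tj}\le1$. Fix an active column $j$, and let $\chi_t=z_j^{(t)}/z_j^{(t-1)}$ at the moment when level $t$ is opened, with $z^{(0)}_j=1$. A stage that $j$ survives multiplies all its open values by a common factor. So these ratios are preserved, the value $z^{(i)}_j$ equals $\chi_i$ just before stage $i$, and the common factor in that stage is $1/\chi_i$. By the first claim of Proposition~\ref{prop:level},
\begin{gather*}
\chi_t=q\big(1+O((m/n)^{1/8})\big)\qquad(t\le T),\\
\chi_{i+T}=\chi_i\,\frac{p^{(i+T)}_j}{p^{(i+T-1)}_j}=\chi_i\big(1+O((m/k_i)^{1/8})\big)\qquad(i\ge1).
\end{gather*}
The errors form a geometric series. Thus $\chi_t=q(1+O(K_0^{-1/8}))\in(0,1)$ for large $K_0$, as required.

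We must also check~\eqref{eq:size}. Safe points preserve the sum of the coordinates, and $\rho\ge\max\{q^t,q^T\}$. So the second claim of Proposition~\ref{prop:level} gives
\[
|\cA_t|\le\sum_jp^{(t)}_j\le\rho|\cA_b|+(c_t+\eta)\sqrt{\rho mN}.
\]
If $b=0$, then $\rho|\cA_b|=k_t$. Otherwise $\rho\le\eta^2$, and by induction $\rho|\cA_b|\le k_t+4\eta\sqrt{mk_t}$. The last term is at most $(c_t+2\eta)\sqrt{mk_t}$ for large $K_0$. This proves~\eqref{eq:size}.

\item \emph{The chain.} When level $t$ is closed, every column of $\cA_b$ is active, retired, or has $z^{(t)}_j=0$. The third claim of Proposition~\ref{prop:level} therefore gives
\begin{equation}\label{eq:step}
Y(\cA_t\cup\cZ_{b+1}\cup\dots\cup\cZ_t)\succeq q^{t-b}\,Y(\cA_b),\qquad b=b(t).
\end{equation}
We keep each retired column for $T$ stages and then thin these columns separately. Put $\cR_0=\varnothing$, and $\cZ_i=\varnothing$ for $i\le0$. By~\eqref{eq:KO} and the inequality $i-2\sqrt{mi}\ge q^{1/2}i-O(m)$, there is $\cR_t\subseteq\cR_{t-1}\cup\cZ_{t-T}$ with
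\[
Y(\cR_t)\succeq q\,Y(\cR_{t-1}\cup\cZ_{t-T}),\qquad|\cR_t|\le q^{1/2}\big(|\cR_{t-1}|+|\cZ_{t-T}|\big)+O(m).
\]
By~\eqref{eq:retired} and the convergence of $\sum_hq^{h/2}q^{-h/4}$, we have $|\cR_t|=O(m^{3/4}k_t^{1/4})$. Define the disjoint unions
\[
\cS_t=\cA_t\cup\cZ_{t-T+1}\cup\dots\cup\cZ_t\cup\cR_t .
\]
Then $\overline{1,n}=\cS_0\supseteq\cS_1\supseteq\dots\supseteq\cS_\ell$. Iterating the inequality for $Y(\cR_t)$ gives $Y(\cR_t)\succeq q^{t-b}Y(\cS_b\setminus\cA_b)$. Adding~\eqref{eq:step}, we obtain $Y(\cS_t)\succeq q^{t-b}Y(\cS_b)$. Consequently, for large $K_0$,
\begin{equation}\label{eq:chain}
Y(\cS_t)\succeq q^tXX^T,\qquad|\cS_t|\le k_t+(c_t+7\eta)\sqrt{mk_t}.
\end{equation}

\item \emph{The ordering.} Take any order in which all $\cS_t$ are initial segments, and extend each $\cS_t$ along it to size $\max\{|\cS_t|,\lceil k_t\rceil\}$. The sets stay nested and~\eqref{eq:chain} still holds. In particular, $\df(\cS_t)\le(c_t+7\eta)\sqrt{mk_t}$.

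Order $\cS_\ell$ arbitrarily; it has at most $Km$ elements. Fill each gap $\cS_{t-1}\setminus\cS_t$ by Lemma~\ref{lem:fill}. For large $K_0$ we have $k_t\le|\cS_t|\le|\cS_{t-1}|\le(1+2\eta^2)k_t$. An initial segment whose size $k$ lies in this gap therefore has deficit at most
\[
(c_t+7\eta)\sqrt{mk/q}+7\sqrt2\,\eta\sqrt{mk}.
\]
Also $c_t\le2\sqrt{(1-1/r)(1-k/n)}+3\eta$. This gives~\eqref{eq:main} with $25\eta$. The bound on the pseudoinverse follows from~\eqref{eq:pinv}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Weighted selection}

Call nonnegative weights $w_j$ an \emph{$\varepsilon$-sparsifier} of $X$ if
\[
(1-\varepsilon)XX^T\preceq\sum_jw_jx_jx_j^T\preceq(1+\varepsilon)XX^T .
\]
Its size is the number of nonzero weights. By~\cite{BSS}, for each integer $d>1$, every matrix of rank $m$ has a $(2/\sqrt d)$-sparsifier of size at most $dm$.

\begin{theorem}\label{thm:weighted}
For every $\eta>0$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $2\le r\le\infty$, every $r$-sparse matrix with $m$ rows has an $\varepsilon$-sparsifier of size at most $(4(1-1/r)+\eta)\,m/\varepsilon^2$.
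\end{theorem}

\begin{proof}
As before, we may fix $r$. We may also assume that $X$ has rank $m$. Choose $\beta\in(1/2,1]$ with $\beta\ge1-1/r$ and close to $1-1/r$. Then choose a large $\Lambda$, then a large $C$ and a small $\kappa>0$. Put $d=\lceil(\Lambda+4)^2/\varepsilon^2\rceil$.
\begin{enumerate}[wide]
\item Replace $X$ by the rescaled columns of a $(2/\sqrt d)$-sparsifier. Add zero columns so that $n=dm$, and pass to a frame. Apply Proposition~\ref{prop:barrier} with
\[
\theta=2\beta/\Lambda,\qquad\lambda=\Lambda-1/\theta>0,\qquad\nu(g)=1/(\theta g+\kappa).
\]
The right side of~\eqref{eq:barrier} is at most $\Lambda I$.

\item Put $p_j=\min\{1,1/\nu_j\}$. Take the system on $J$ with matrices $d^{-1/2}v_jv_j^T/p_j$ and $d^{-1/2}B_j/p_j$, and with $M=(\Lambda+1)I$. At $\gamma=0$ we have $\sigma(p_j)/p_j^2=\max\{\nu_j-1,0\}$, and the $\nu_j$ lie in a fixed compact subinterval of $(0,\infty)$. So for small $\gamma$ we have $\sigma(p_j)/p_j^2\le\nu_j$, and $p$ is safe.

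Lemma~\ref{lem:round} gives a safe $z$ with $O(m)$ fractional coordinates. Use the weights $z_j/p_j$ on $J$, and the weight $1$ elsewhere. By~\eqref{eq:conseq}, the relative error is at most $(\Lambda+1)/\sqrt d$. Combined with Step~1, the total error is at most $(\Lambda+4)/\sqrt d\le\varepsilon$ when $\varepsilon$ is small.

\item Let $\bar g=\frac1n\sum_{j\in J}g_j$. We have $\nu_jg_j^2\ge g_j/\theta-\kappa/\theta^2$ and $\lambda+(1-\beta)/\theta=\Lambda/2$. So~\eqref{eq:trace} gives $\Lambda\bar g/2\le1+\kappa+\kappa/\theta^2$. The number of nonzero weights is at most
\[
\sum_{j\in J}p_j+O(m)+\frac n{C^2}\le dm\Big(\frac{4\beta}{\Lambda^2}+O_\Lambda(\kappa)+\frac1{C^2}\Big)+O(m).
\]
With the stated order of choices and small $\varepsilon$, this is the required bound.\qedhere
\end{enumerate}
\end{proof}

\subsection{Relation to previous studies}

The expression $G^{-1}+\sum_jB_j^TGB_j$ comes from Lehner's formula for the norm of a free semicircular sum~\cite{Leh}. Its use as a potential for rounding is due to Ezeunala and Jiang~\cite{EJ} and to Kathuria~\cite{Kat}, in their algorithms for the Kadison--Singer problem; see also~\cite{JSS}. The trace penalty in~\eqref{eq:safe} appears in~\cite{EJ} as well. Those works round every coordinate and lose a constant factor. Lemma~\ref{lem:round} leaves $O(m)$ coordinates per system fractional, and in return its loss tends to zero with $\gamma$.

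Sparsification by partial rounding goes back to Reis and Rothvoss~\cite{RR}. Preserving vertex degrees is a standard device for graphs~\cite{Chu,LWZ}, and the constraints in Proposition~\ref{prop:barrier} play the same role. For a general sparse matrix, Lemma~\ref{lem:structure} identifies which quantities should be preserved. Its proof combines a regularity-type iteration with the maximal volume principle~\cite{GT} and a random projection.

\section{Optimality of the constants}\label{sec:lower}

In this section $r\ge2$ is finite, and $X$ is the $0/1$ incidence matrix of an $r$-uniform, $D$-regular hypergraph with $m$ vertices and $n=Dm/r$ edges. By its girth we mean the girth of the bipartite incidence graph. Such hypergraphs exist for all $r,D\ge2$ with arbitrarily large girth~\cite{FLSUW}.

The next lemma adapts the test vectors of Srivastava and Trevisan~\cite{ST} to hypergraphs and to signed coefficients. It concerns a sequence of hypergraphs along which $D$ and the girth tend to infinity.

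\begin{lemma}\label{lem:AB}
Let $Z=\sum_ez_ex_ex_e^T$, where $\sum_ez_e\le0$, and suppose that $Z\succeq-(\mu/D)XX^T$ with $\mu\ge0$. Let $\pi_e\ge0$, put $\pi(u)=\sum_{e\ni u}\pi_e$, and suppose that $\max_e\pi_e=o(1)$ and $\sum_u|\pi(u)-1|=o(m)$. Then there is a set $E$ of edges with
\[
\sum_{e\in E}\pi_e=(1+o(1))\frac mr,\qquad\mu\ge(2-o(1))\frac{r\sqrt{r-1}}m\sum_{e\in E}|z_e|\sqrt{\pi_e}.
\]
\end{lemma}

\begin{proof}
Dividing each $\pi_e$ by $\max\{1,\max_{u\in e}\pi(u)\}$ removes total mass $o(m)$. Outside a set of edges of mass $o(m)$, it changes $\pi_e$ by a factor $1-o(1)$. We may therefore assume $\pi(u)\le1$ for all $u$. Let $T\to\infty$ sufficiently slowly, so that in particular all balls of radius $T+1$ are hypertrees.
\begin{enumerate}[wide]
\item Let $f$ be supported in a ball of radius $T$. In each coordinate of $X^Tf$, separate the vertex nearest to the centre from the other vertices of the edge. This gives $\|X^Tf\|\le(\sqrt D+\sqrt r)\|f\|$. Hence $f^T(Z+\mu'I)f\ge0$, where $\mu'=(1+\sqrt{r/D})^2\mu$. In particular, $Z_{uu}+\mu'\ge0$ for all $u$.

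\item For vertices $a,u$ joined by a path $e_1,\dots,e_t$ with $0\le t\le T$, put
\[
f_a(u)=\prod_{i=1}^t\Big(-\operatorname{sgn}(z_{e_i})\sqrt{\pi_{e_i}/(r-1)}\Big),
\]
with $\operatorname{sgn}0=1$. Put $f_a(u)=0$ for all other pairs. Then $f_a(u)=f_u(a)$ and $\|f_a\|^2\le T+1$. So the diagonal terms of $\sum_af_a^T(Z+\mu'I)f_a$ add up to at most $(T+1)m\mu'$.

If $u$ is the vertex of $e$ nearest to $a$ and lies at distance less than $T$ from $a$, then the off-diagonal terms of $e$ contribute
\[
f_a(u)^2\Big(-2\sqrt{r-1}\,|z_e|\sqrt{\pi_e}+(r-2)z_e\pi_e\Big).
\]
Other edges have no off-diagonal contribution. Let $P_t(u,e)\in[0,1]$ be the sum of $f_u(a)^2$ over the vertices $a$ at distance $t$ from $u$ whose path to $u$ avoids $e$. By Step~1,
\begin{equation}\label{eq:AB}
(T+1)m\mu'\ge(2-o(1))\sqrt{r-1}\sum_e|z_e|\sqrt{\pi_e}\sum_{u\in e}\sum_{t=0}^{T-1}P_t(u,e).
\end{equation}

\item We have $P_0=1$ and
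\[
1-P_{t+1}(u,e)=1-\pi(u)+\pi_e+\sum_{e'\ni u,\ e'\ne e}\frac{\pi_{e'}}{r-1}\sum_{u'\in e'\setminus\{u\}}\big(1-P_t(u',e')\big).
\]
Multiply by $\pi_e$ and sum over all pairs $u\in e$. The quantity $\sum_e\sum_{u\in e}\pi_e(1-P_t(u,e))$ then grows in one step by at most $\sum_u(1-\pi(u))+m\max_e\pi_e=o(m)$. Since $T$ grows slowly, Markov's inequality shows that the inner double sum in~\eqref{eq:AB} is $(1-o(1))rT$ outside a set of edges of mass $o(m)$. Let $E$ be the complement of that set.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:lower}
For every finite $r\ge2$ and $\eta>0$ there is $K$ such that the following holds whenever the girth is at least $K$.
\begin{enumerate}
\item Every set $\cS$ of $k\ge Km$ columns has
\[
\df(\cS)\ge\Big(2\sqrt{(1-1/r)(1-k/n)}-\eta\Big)\sqrt{mk}.
\]
\item If $0<\varepsilon\le1/K$ and $D\ge K/\varepsilon^2$, then every $\varepsilon$-sparsifier has size at least $(4(1-1/r)-\eta)\,m/\varepsilon^2$.
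\end{enumerate}
\end{theorem}

\begin{proof}
We argue along a sequence of instances with $K\to\infty$. In both parts $D\to\infty$.
\begin{enumerate}[wide]
\item Put $\rho=k/n$ and $z_e=\mathbf 1_{e\in\cS}-\rho$. Then $Z\succeq-(\mu/D)XX^T$ with $\mu=r\df(\cS)/m$, and taking traces shows $\mu\ge0$. We may assume $1-\rho\ge\eta^2/4$ and $\df(\cS)\le2\sqrt{mk}$, since otherwise there is nothing to prove. Then
\[
V=D\rho(1-\rho)=r(1-\rho)k/m\to\infty,\qquad\mu=o(V).
\]
Take $\pi_e=z_e^2/V$. The identity $z_e^2=\rho(1-\rho)+(1-2\rho)z_e$ gives $|\pi(u)-1|\le|Z_{uu}|/V$. Since $Z_{uu}\ge-\mu$ and $\tr Z=0$, we have $\sum_u|Z_{uu}|\le2m\mu$. So Lemma~\ref{lem:AB} applies. As $|z_e|\sqrt{\pi_e}=\sqrt V\,\pi_e$, it yields $\mu\ge(2-o(1))\sqrt{(r-1)V}$, which is the first claim.

\item Let the sparsifier $w$ have size $k$. We may assume $k\le4m/\varepsilon^2$, so $k=o(Dm)$. Take $\mu=\varepsilon D$, $\pi_e=w_e/D$, and $z_e=\pm(w_e-1)$, with the common sign chosen so that $\sum_ez_e\le0$.

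Testing the sparsifier on coordinate vectors gives $|\pi(u)-1|\le\varepsilon$. Testing it on the indicator of two vertices of $e$ then gives $\pi_e\le2\varepsilon+2/D$. So Lemma~\ref{lem:AB} applies. With $\Pi=\sum_{e\in E}\pi_e$, H\"older's inequality gives
\[
\sum_{e\in E}|z_e|\sqrt{\pi_e}\ge\sum_{e\in E}\big(D\pi_e^{3/2}-\pi_e^{1/2}\big)\ge\frac{D\Pi^{3/2}}{\sqrt k}-\sqrt{k\Pi}=(1-o(1))\frac{D(m/r)^{3/2}}{\sqrt k}.
\]
Hence $\varepsilon\ge(2-o(1))\sqrt{(1-1/r)m/k}$, which is the second claim.\qedhere
\end{enumerate}
\end{proof}

Letting $r\to\infty$ shows that the constants for dense matrices are optimal too. In particular, the coefficient $2$ in the deficit bound of~\cite{KO} cannot be lowered for general matrices.

\section{Conclusion}

For $k\gg m$, the worst-case deficit of $k$ columns of an $r$-sparse matrix has leading term $2\sqrt{(1-1/r)(1-k/n)mk}$, and one ordering achieves it for all such $k$. The upper bound is uniform in $m$ and $n$. The matching examples have $m$ large compared with $n/m$. The same factor $1-1/r$ determines the optimal size of weighted sparsifiers.

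Two questions remain. The first is whether such an ordering can be computed at a cost comparable to that of the greedy method of~\cite{KO}. The second is what the sharp bounds are when $k/m$ is bounded. In that range the $O(m)$ coordinates left fractional by Lemma~\ref{lem:round} are no longer negligible, and nested selection may carry a real cost.

\end{document}
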